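# Stable Uniqueness of the Precision-Recall Divergence and the Exact Cost of Training without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Verine, Negrevergne, Pydi and Chevaleyre attached a PR-divergence to each trade-off between precision and recall. They proved that, up to scaling, it is the only $f$-divergence that is a decreasing linear function of the precision at that trade-off. We prove a sharp quantitative form of this theorem under a much weaker hypothesis. Suppose that, for a single target and on convex model families only, minimizing an $f$-divergence misses the best trade-off by at most $\varepsilon$. Then a multiple of that divergence is within $\varepsilon(\log(1/\varepsilon)+D_{\mathrm{KL}}+7)$ of the normalized PR-divergence, and both leading coefficients are optimal. The proof rests on an exact formula for the worst-case loss of any $f$-divergence. We also determine what can be achieved from samples. When fitting a mixture of given models to an arbitrary target, the minimax loss is an explicit function of the trade-off, and maximum likelihood attains it at all trade-offs simultaneously.

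## 1 Introduction

A generative model of limited capacity has to compromise between the quality of its samples (precision) and their diversity (recall). The precision-recall curve [2, 3] describes this compromise through a parameter $\lambda$. Verine et al. [1] showed that the precision at $\lambda$ is an affine function of an $f$-divergence $D_\lambda$, the PR-divergence. They also showed that no other $f$-divergence has this property, up to scaling.

Their uniqueness statement assumes an exact linear identity for all pairs of distributions. A training objective needs much less: it is enough that its minimizers be nearly optimal. The theorem therefore leaves room for a very different divergence that does almost the same job.

> **Question 1.** If minimizing an $f$-divergence nearly achieves the best trade-off at $\lambda$, how close must it be to $D_\lambda$?

Moreover, $D_\lambda$ depends on the density of the target, whereas a learner only sees samples.

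> **Question 2.** How well can a trade-off be achieved from samples, and with which objective?

We answer Question 1 sharply, and Question 2 for mixtures of given models. Our contributions are the following.

- **Stable uniqueness.** Theorem 4.2 replaces the linear identity of [1] by $\varepsilon$-optimality of minimizers for one target. The modulus of stability is $\varepsilon$ when all model families are tested. It is of order $\varepsilon\log(1/\varepsilon)$ when only convex families are tested. The constants do not depend on $\lambda$, and the leading ones are optimal for every $\lambda$ (Proposition 4.3).
- **Exact loss of every $f$-divergence.** Theorem 4.4 expresses the worst-case loss as a minimum over at most four real parameters. Corollary 4.5 evaluates it for the KL, reverse KL and $\chi^2$ divergences.
- **Minimax loss from samples.** Theorem 5.1 shows that this loss is $1/4$ in recall for $\lambda\le2$ and $1-1/\lambda$ in precision for $\lambda\ge2$. Maximum likelihood attains it without knowing $\lambda$.

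## 2 Related works

**Precision-recall curves:** The curve is due to Sajjadi et al. [2] and was extended to general distributions by Simon et al. [3]. Siry et al. [4] relate it to DeGroot's statistical information and to $f$-divergences. The result that we improve is the converse part of the main theorem of [1], recalled as Theorem 3.1.

**Equivalence of divergences:** The closest earlier result is that of Nguyen, Wainwright and Jordan [5]. They show that two $f$-divergences that always rank quantizers in the same order have affinely related generators. Duchi, Khosravi and Ruan [6] extend this to several distributions. Dropping linearity from the theorem of [1] is thus essentially known, and we do not claim it. Csiszár [7] characterizes divergences through their exact minimizers under linear constraints.

These characterizations all assume exact agreement. To our knowledge, no sharp stability estimate was available. Inequalities between the values of two divergences are well studied [8, 9]. From Harremoës and Vajda [8] we borrow the idea that such problems are linear in the law of the likelihood ratio, and we apply it to the joint law of two ratios.

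**Agnostic density estimation:** At $\lambda=1$, Question 2 concerns total variation. The optimal multiplicative factors relative to the best of $k$ candidates are known. They are $3$, $3-2/k$ and $2$, according to whether the output is a candidate, a mixture or arbitrary (see [14, 15] and the references there). We determine the optimal additive loss relative to the best mixture, for every $\lambda$. Our lower bound adapts the birthday argument of [13, 14]. Our upper bound combines a VC argument in the style of Yatracos [12] with the first-order condition for log-optimality, familiar from portfolio theory [10] and reverse information projections [11].

## 3 Background

**Notation:** A *target* is a distribution $P$ with a density $p$ on $\mathcal X\subset\mathbb R^d$. As in [1], a *model* $Q$ has a density $q$ with the same support, meaning $\{q>0\}=\{p>0\}$. Its *ratio* $v=q/p$ is positive and satisfies $\mathbb E_P v=1$. A model is *simple* if its ratio takes finitely many values.

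Since $P$ has no atoms, every finitely supported law on $(0,\infty)^2$ with both means equal to $1$ is the joint law of the ratios of two simple models. We use the convention $0\cdot\infty=0$, and we omit the argument $P$ from divergences when it is clear.

### 3.1 $f$-divergences

A *generator* is a convex, non-affine function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. No smoothness is assumed. The function $\phi(v)=vf(1/v)$ is again a generator, and
$$D_f(P\Vert Q)=\int q\,f(p/q)=\mathbb E_P\,\phi(v)\in[0,\infty].$$
We write $\partial\phi$ for the subdifferential of $\phi$. For example, $D_{\mathrm{KL}}(P\Vert Q)$ corresponds to $\phi(v)=-\log v$.

### 3.2 Precision-Recall curve and PR-divergence

Let $\lambda\in(0,\infty)$ and $m=\min(1,\lambda)$. The precision and recall at $\lambda$ are
$$\alpha_\lambda(P\Vert Q)=\mathbb E_P\min(\lambda,v),\qquad \beta_\lambda=\alpha_\lambda/\lambda .$$
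The PR-divergence $D_\lambda$ has generator $f_\lambda(u)=\max(\lambda u,1)-\max(\lambda,1)$. We leave out $\lambda\in\{0,\infty\}$, where it vanishes identically.

**Theorem 3.1** (Verine et al. [1, Section 4.1]). *One has $\alpha_\lambda=m-D_\lambda$. Conversely, if $D_f=h(\alpha_\lambda)$ for all pairs of distributions, with $h$ linear and strictly decreasing, then $f(u)=c_1f_\lambda(u)+c_2(u-1)$.*

To put all trade-offs on one scale, we set
$$\bar D_\lambda=D_\lambda/m\in[0,1].$$
This equals $1-\beta_\lambda$ for $\lambda\le1$ and $1-\alpha_\lambda$ for $\lambda\ge1$.

## 4 Stable uniqueness of the PR-divergence

This section addresses Question 1. We first state the stability theorem, and then the exact formula from which it follows.

### 4.1 Nearly optimal divergences are nearly PR-divergences

**Definition 4.1** (Regret). Fix a target $P$. The *regret* $R^{\mathrm{all}}_\lambda(f)$ is the supremum of
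$$\bar D_\lambda(P\Vert Q)-\bar D_\lambda(P\Vert Q')$$
over all families $\mathcal M$ of models on which $D_f$ is finite, all minimizers $Q$ of $D_f$ on $\mathcal M$, and all $Q'\in\mathcal M$. The *convex regret* $R^{\mathrm{cvx}}_\lambda(f)$ is the same supremum over families that are closed under mixtures.

Clearly $0\le R^{\mathrm{cvx}}_\lambda\le R^{\mathrm{all}}_\lambda\le1$. The hypothesis of the converse in Theorem 3.1 makes both regrets zero.

**Theorem 4.2** (Stable uniqueness). *Let $f$ be a generator, $\lambda\in(0,\infty)$ and $\varepsilon\in[0,1]$.*

1. *If $R^{\mathrm{cvx}}_\lambda(f)\le\varepsilon$ for one target, there is $c\ge0$ such that, for every target $P$ and every model $Q$,*
$$\big|\,c\,D_f(P\Vert Q)-\bar D_\lambda(P\Vert Q)\big|\le\varepsilon\Big(\log\frac1\varepsilon+D_{\mathrm{KL}}(P\Vert Q)+7\Big).\tag{1}$$
*For $\varepsilon=0$ the right-hand side is read as $0$, and $f(u)=c_1f_\lambda(u)+c_2(u-1)$ with $c_1>0$.*
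2. *If $R^{\mathrm{all}}_\lambda(f)\le\varepsilon$ for one target, the same holds with $\varepsilon$ as the right-hand side.*

The case $\varepsilon=0$ contains the converse in Theorem 3.1. The proof is in Appendix A.2. The next result, proved in Appendix A.3, shows that the logarithm and the KL term are both necessary.

**Proposition 4.3** (Optimality of the constants). *Fix any $\lambda\in(0,\infty)$.*

1. *Suppose that part 1 of Theorem 4.2 holds for all small $\varepsilon$ with right-hand side $\varepsilon(\gamma_1\log\frac1\varepsilon+\gamma_2D_{\mathrm{KL}}+C)$, where $\gamma_1,\gamma_2,C$ are constants. Then $\gamma_1\ge1$ and $\gamma_2\ge1$.*
2. *For each $\varepsilon\in(0,1)$, the bound $\varepsilon$ in part 2 cannot be lowered.*

### 4.2 Exact regret of other $f$-divergences

For $v>0$ and $\tau\ge0$, define
$$\Gamma(v,\tau)=\lambda(1-\tau)_++v\tau-\min(\lambda,v)\ \ge0 .$$
This is the Fenchel–Young gap of the concave function $\min(\lambda,\cdot)$. It vanishes when $\tau$ is a supergradient of that function at $v$.

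Call $(a,c,A,B)\in\mathbb R\times[0,\infty)^3$ a *certificate* for $f$ if
$$\tau\ge0\quad\text{and}\quad\Gamma(v,\tau)\le A+Bv\qquad\text{for all }v>0\text{ and }\tau\in a-c\,\partial\phi(v).\tag{2}$$

**Theorem 4.4** (Exact regret). *For every generator $f$,*
$$R^{\mathrm{cvx}}_\lambda(f)=\min_{\text{certificates}}\frac{A+B}{m},\qquad R^{\mathrm{all}}_\lambda(f)=\min_{c\ge0}\ \operatorname{osc}\big(cD_f-\bar D_\lambda\big),$$
*where $\operatorname{osc}$ is the supremum minus the infimum over all models. The regrets do not depend on the target, and the optimal parameters can be chosen independently of it.*

*The regrets are unchanged if one only tests segments between two simple models (for $R^{\mathrm{cvx}}_\lambda$) or pairs of simple models (for $R^{\mathrm{all}}_\lambda$), on which $D_f$ has a unique minimizer.*

The hypothesis of (1) therefore only concerns the fitting of one mixing weight, and tie-breaking plays no role. The proof is in Appendix A.1.

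For the classical divergences, set $t_\lambda=\min(1/2,1/\lambda)$ and
$$\rho(\lambda)=\max(1,\lambda)\,t_\lambda(1-t_\lambda)=\begin{cases}1/4,&\lambda\le1,\\ \lambda/4,&1\le\lambda\le2,\\ 1-1/\lambda,&\lambda\ge2.\end{cases}$$

**Corollary 4.5** (Regret of classical divergences). *For every $\lambda\in(0,\infty)$, the regrets are as follows.*

| Divergence | $f(u)$ | $R^{\mathrm{all}}_\lambda$ | $R^{\mathrm{cvx}}_\lambda$ |
|---|---|---|---|
| KL | $u\log u$ | $1$ | $\rho(\lambda)$ |
| Reverse KL | $-\log u$ | $1$ | $1$ |
| Pearson $\chi^2$ | $(u-1)^2$ | $1$ | $1$ |

On a convex family, the KL minimizer is thus within $1/4$ of the best recall at every $\lambda$. This quantifies its mass-covering behavior. The reverse KL is often described as favoring precision, but it offers no such worst-case guarantee. The proof is in Appendix A.4.

## 5 Minimizing the PR-divergence from samples

We now address Question 2. Let $Q_1,\dots,Q_k$ be models with known densities, and let $Q_\pi=\sum_i\pi_iQ_i$ for $\pi$ in the probability simplex. A *learner* maps $n$ independent samples $X_1,\dots,X_n$ of $P$ to weights $\hat\pi$. It may be randomized, and it may depend on $\lambda$ and on the $Q_i$. Its loss is
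$$\mathcal E_\lambda(\hat\pi)=\bar D_\lambda(P\Vert Q_{\hat\pi})-\min_\pi\bar D_\lambda(P\Vert Q_\pi).$$

**Theorem 5.1** (Maximum likelihood is minimax at every trade-off).

1. *There is a universal constant $C$ such that, for all $P,Q_1,\dots,Q_k$, a maximizer $\hat\pi$ of $\sum_{i\le n}\log q_\pi(X_i)$ satisfies*
$$\mathbb E\sup_{\lambda>0}\big[\mathcal E_\lambda(\hat\pi)-\rho(\lambda)\big]\le C\sqrt{k/n}.$$
2. *Let $\lambda,\delta>0$, $k\ge2$ and $n\ge1$. There are $k$ positive densities on $[0,1]$ such that every learner has, for some target with a positive density,*
$$\mathbb E\,\mathcal E_\lambda(\hat\pi)\ge\rho(\lambda)-\frac{\mathbf 1_{\lambda>2}}{k}-\delta .$$

As $n\to\infty$, the minimax loss therefore tends to $\rho(\lambda)$ for every $k\ge2$ when $\lambda\le2$. For $\lambda>2$ it is asymptotically within $1/k$ of $\rho(\lambda)$. The proof is in Appendix B.

When $P$ is known, only $D_\lambda$ and its multiples have zero regret. When $P$ is arbitrary and seen through samples, no procedure tuned to $\lambda$ improves on the limiting worst-case loss of maximum likelihood. This includes procedures that estimate $D_\lambda$ with a discriminator. The targets in the lower bound oscillate rapidly, so the theorem does not rule out gains on regular targets, such as those reported in [1].

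## 6 Conclusion

The uniqueness of the PR-divergence is stable: an $f$-divergence whose minimizers nearly achieve a trade-off must be close to it, and we have found the optimal modulus. The same analysis gives the exact cost of training with any other $f$-divergence. For the KL divergence on convex families, this cost is also the minimax cost of learning mixtures from samples. It remains open how quickly the minimax loss falls below $\rho(\lambda)$ as regularity is imposed on the target.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.4

We treat both regrets together. For $v,w>0$, let $\ell(v,w)=\min(\lambda,w)-\min(\lambda,v)$ and
$$G^{\mathrm{all}}(v,w)=\phi(w)-\phi(v),\qquad G^{\mathrm{cvx}}(v,w)=\max_{\xi\in\partial\phi(v)}\xi\,(w-v).$$
Let $(G,R)$ stand for either $(G^{\mathrm{all}},R^{\mathrm{all}}_\lambda)$ or $(G^{\mathrm{cvx}},R^{\mathrm{cvx}}_\lambda)$. If $Q,Q'$ have ratios $v,w$, then
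$$\mathbb E_P\,\ell(v,w)=m\big(\bar D_\lambda(Q)-\bar D_\lambda(Q')\big).$$
Call a finitely supported law of $(v,w)$ on $(0,\infty)^2$ *feasible* if $\mathbb Ev=\mathbb Ew=1$ and $\mathbb EG>0$. Let $r_0$ be the supremum of $\mathbb E\ell$ over feasible laws. It does not depend on $P$.

**Step 1: feasible laws exist.** Since $\phi$ is not affine, it has points of differentiability $v_1<1<v_2$ with $\phi'(v_1)<\phi'(v_2)$. Let $v$ take these two values with mean $1$. Put $w=v+t(v-1)$, with $t>0$ small enough that $w>0$. Then
$$\mathbb EG^{\mathrm{all}}\ge\mathbb EG^{\mathrm{cvx}}=t\operatorname{Cov}(\phi'(v),v)>0 .$$
As $|\ell|\le\lambda$, the number $r_0$ is finite.

**Step 2: $r_0\le mR$.** Realize a feasible law by simple models $Q,Q'$. For $G^{\mathrm{all}}$, the model $Q$ is the unique minimizer of $D_f$ on $\{Q,Q'\}$. For $G^{\mathrm{cvx}}$, convexity gives
$$D_f\big((1-t)Q+tQ'\big)\ge D_f(Q)+t\,\mathbb EG^{\mathrm{cvx}},$$
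so $Q$ is the unique minimizer on the segment. Hence $r_0\le mR$, even when $R$ is computed on these families only.

**Step 3: multipliers.** We claim that there are $a,b\in\mathbb R$ and $c\ge0$ such that, with $r=r_0$,
$$\ell(v,w)+c\,G(v,w)\le r+a(w-1)+b(v-1)\qquad\text{for all }v,w>0.\tag{3}$$
Consider the vectors
$$(\mathbb Ev-1,\ \mathbb Ew-1,\ \mathbb EG-y,\ \mathbb E\ell-r_0-z)\in\mathbb R^4,$$
where the law is any finitely supported law on $(0,\infty)^2$ and $y,z>0$. They form a convex set, which does not contain $0$ by the definition of $r_0$. So some nonzero vector $(-b,-a,c,\mu)$ has a nonpositive inner product with all of them.

Letting $y$ or $z$ tend to infinity gives $c,\mu\ge0$. Taking point masses and letting $y,z\to0$ gives
$$\mu(\ell-r_0)+cG\le a(w-1)+b(v-1).$$
If $\mu=0$, integrating against a feasible law gives $c=0$. The right-hand side is then nonnegative on $(0,\infty)^2$, which forces $a=b=0$, a contradiction. Dividing by $\mu$ proves the claim.

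**Step 4: any inequality (3) implies $mR\le r$.** Let $Q$ minimize $D_f$ on $\mathcal M$, let $Q'\in\mathcal M$, and let $v,w$ be their ratios. Then $G^{\mathrm{all}}(v,w)$ is integrable with nonnegative mean.

If $\mathcal M$ is convex, the quotients $\big(\phi(v+t(w-v))-\phi(v)\big)/t$ have nonnegative mean for $0<t\le1$. They are at most $G^{\mathrm{all}}$ and decrease to $G^{\mathrm{cvx}}$ as $t\downarrow0$. By monotone convergence, $G^{\mathrm{cvx}}$ is integrable with nonnegative mean.

In both cases, integrating (3) gives $\mathbb E_P\ell\le r$. Steps 2 to 4 show that $mR=r_0$, and that this is the smallest $r$ for which (3) has a solution.

**Step 5: the convex formula.** Take $G=G^{\mathrm{cvx}}$. Write $\tau=a-c\xi$, $B=a+b$ and $A=r-B$. Then (3) says that, for all $v,w>0$ and $\xi\in\partial\phi(v)$,
$$\big[\min(\lambda,w)-\tau w\big]+\tau v-\min(\lambda,v)\le A+Bv .$$
The supremum of the bracket over $w$ is infinite if $\tau<0$, and equals $\lambda(1-\tau)_+$ otherwise. Thus (3) is equivalent to (2). Since $\Gamma\ge0$, condition (2) forces $A,B\ge0$. As $r=A+B$, the first formula follows.

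**Step 6: the general formula.** If $c\ge0$ and $D_f(Q)\le D_f(Q')<\infty$, then
$$\bar D_\lambda(Q)-\bar D_\lambda(Q')\le(cD_f-\bar D_\lambda)(Q')-(cD_f-\bar D_\lambda)(Q).$$
Hence $R^{\mathrm{all}}_\lambda\le\operatorname{osc}(cD_f-\bar D_\lambda)$ for every $c\ge0$.

Conversely, take (3) with $G=G^{\mathrm{all}}$ and $r=r_0$. Setting $v=1$ and integrating shows that $cD_f$ is finite on all models. Integrating (3) for two arbitrary models then gives $\operatorname{osc}(cD_f-D_\lambda)\le r_0$. Dividing by $m$ completes the proof. ∎

### A.2 Proof of Theorem 4.2

Part 2 follows from Theorem 4.4, because $cD_f-\bar D_\lambda$ vanishes at $Q=P$.

For part 1, let $r=m\varepsilon$ and take a certificate with $A+B\le r$. Then
$$K:=A+B\lambda\le\max(1,\lambda)\,r=\lambda\varepsilon .$$
Define
$$g(s)=as-c\phi(s)-\min(\lambda,s),\qquad \tau(s)=a-c\phi'_+(s),$$
where $\phi'_+$ is the right derivative. The function $g$ is locally Lipschitz, with $g'(s)=\tau(s)-\mathbf 1_{s<\lambda}$ almost everywhere. For a model with ratio $v$,
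$$\mathbb E_P\,g(v)-g(1)=D_\lambda-cD_f.\tag{4}$$

**Step 1: bounds on the slope.** In (2), use first $(1-\tau)_+\ge0$ and then $(1-\tau)_+\ge1-\tau$. This gives
$$0\le\tau(s)\le1+B+\frac As,\qquad |s-\lambda|\,\sigma(s)\le A+Bs,\tag{5}$$
where $\sigma(s)=1-\tau(s)$ for $s<\lambda$ and $\sigma(s)=\tau(s)$ for $s>\lambda$. Note that $g'(s)=\operatorname{sign}(s-\lambda)\,\sigma(s)$ almost everywhere.

Suppose that $\varepsilon=0$. Then (5) gives $\sigma=0$, so $g$ is constant and $cD_f=D_\lambda$. Since $\min(\lambda,\cdot)$ is not affine, $c>0$. Both $c\phi(v)$ and $vf_\lambda(1/v)$ differ from $-\min(\lambda,v)$ by affine functions, and both vanish at $1$. Their difference is therefore a multiple of $v-1$, which gives the stated form of $f$.

From now on, $\varepsilon>0$ and $D_{\mathrm{KL}}(P\Vert Q)<\infty$. Let $\eta(s)=2B+A/s$ and
$$\bar\kappa(s)=\begin{cases}\min\Big(1,\dfrac{\varepsilon s}{\lambda-s}\Big),&s<\lambda,\\[3mm] \min\Big(1,\dfrac{\varepsilon\lambda^2}{s(s-\lambda)}\Big),&s>\lambda.\end{cases}$$
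We have the identities
$$\frac{A+Bs}{\lambda-s}=\frac A\lambda+\frac{Ks}{\lambda(\lambda-s)},\qquad \frac{A+Bs}{s-\lambda}=B+\frac Ks+\frac{K\lambda}{s(s-\lambda)}.$$
Moreover, $A/\lambda\le\eta(s)$ for $s<\lambda$, and $B+K/s\le\eta(s)$ for $s>\lambda$. Together with (5) and $K\le\lambda\varepsilon$, these facts give
$$-\eta\le\sigma\le\bar\kappa+\eta .$$

Put $\kappa=\min(\sigma_+,\bar\kappa)$, so that $0\le\kappa\le\bar\kappa$ and $|\sigma-\kappa|\le\eta$. Split $g=g_0+g_1$, where
$$g_0(v)=\int_0^v\operatorname{sign}(s-\lambda)\,\kappa(s)\,ds .$$
Then $|g_1'|\le\eta$ almost everywhere.

**Step 2: the term $g_1$.** Integrating $\eta$ gives $|g_1(v)-g_1(1)|\le2B|v-1|+A|\log v|$. We have $\mathbb E_P|v-1|\le2$. Since $(\log v)_+\le v/2$, we also have
$$\mathbb E_P|\log v|=D_{\mathrm{KL}}+2\,\mathbb E_P(\log v)_+\le D_{\mathrm{KL}}+1 .$$
Therefore
$$|\mathbb E_P\,g_1(v)-g_1(1)|\le4B+A(D_{\mathrm{KL}}+1)\le r\,(D_{\mathrm{KL}}+4).\tag{6}$$

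**Step 3: the term $g_0$.** Let $L_-=\int_0^\lambda\kappa$ and $L_+=\int_\lambda^\infty\kappa$. Bound $\kappa$ by $1$ within distance $\lambda\varepsilon$ of $\lambda$, and by the second argument of the minimum in $\bar\kappa$ elsewhere. This yields
$$L_-\le\lambda\varepsilon\Big(1+\log\frac1\varepsilon\Big),\qquad L_+\le\lambda\varepsilon\Big(1+\log\frac{1+\varepsilon}{\varepsilon}\Big).$$
Both are at most $\lambda\varepsilon(2+\log\frac1\varepsilon)$.

With $S(s)=P(v>s)$, Fubini's theorem gives
$$\mathbb E_P\,g_0(v)=\int_\lambda^\infty\kappa S-\int_0^\lambda\kappa S .$$
Markov's inequality gives $S(s)\le\min(1,1/s)$, so $S(s)\le m/s$ for $s\le\lambda$. As $S$ is nonincreasing,
$$\mathbb E_P\,g_0(v)\le S(\lambda)(L_+-L_-)\le\frac m\lambda(L_+-L_-)_+ .$$
In the other direction, $\kappa(s)(\lambda-s)/s\le\varepsilon$ for $s<\lambda$, so
$$\mathbb E_P\,g_0(v)\ge-\frac m\lambda\int_0^\lambda\kappa(s)\Big(1+\frac{\lambda-s}{s}\Big)ds\ge-\frac m\lambda L_--r .$$
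These two bounds also hold for the ratio $v\equiv1$. Hence
$$|\mathbb E_P\,g_0(v)-g_0(1)|\le\frac m\lambda\max(L_+,L_-)+r\le r\Big(3+\log\frac1\varepsilon\Big).\tag{7}$$

Combining (4), (6) and (7) and dividing by $m$ proves (1) with the constant $c/m$. ∎

### A.3 Proof of Proposition 4.3

**Part 1.** Multiplying by $m$ and renaming $c$, the assumed bound reads
$$|cD_f-D_\lambda|\le m\varepsilon\Big(\gamma_1\log\frac1\varepsilon+\gamma_2D_{\mathrm{KL}}+C\Big).\tag{8}$$
Fix a simple model $Q'$ with $D_\lambda(Q')>0$, and let $\varepsilon\to0$. In both examples below, $D_f(Q')=D_\lambda(Q')+O(\varepsilon\log\frac1\varepsilon)$. Applying (8) to $Q'$ therefore forces
$$c=1+O\big(\varepsilon\log\tfrac1\varepsilon\big).\tag{9}$$

*The coefficient $\gamma_2$.* Take $f(u)=f_\lambda(u)+m\varepsilon\,u\log u$, so that $D_f=D_\lambda+m\varepsilon D_{\mathrm{KL}}$. Let $a=1-\max(1,\lambda)$. Every $\tau\in a-\partial\phi(v)$ has the form $\tau_0+m\varepsilon/v$, where $\tau_0$ is a supergradient of $\min(\lambda,\cdot)$ at $v$. So $\tau\ge0$ and
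$$\Gamma(v,\tau)\le\Gamma(v,\tau_0)+m\varepsilon=m\varepsilon .$$
Thus $(a,1,m\varepsilon,0)$ is a certificate and $R^{\mathrm{cvx}}_\lambda(f)\le\varepsilon$. Letting $D_{\mathrm{KL}}\to\infty$ in (8) gives $c\le\gamma_2$. By (9), $\gamma_2\ge1$.

*The coefficient $\gamma_1$.* Let $\delta=1/\log\frac1\varepsilon$ and $J=(\lambda,(1+\delta)\lambda)$. Define the nonincreasing function
$$\tau(s)=\begin{cases}1,&s\le\lambda,\\ \min\big(1,\lambda\varepsilon/(s-\lambda)\big),&s\in J,\\ 0,&s\ge(1+\delta)\lambda.\end{cases}$$
Let $\phi(v)=-\int_1^v\tau$ and $f(u)=u\phi(1/u)$. Every $\tau\in-\partial\phi(v)$ satisfies
$$\Gamma(v,\tau)=(v-\lambda)_+\,\tau\le\lambda\varepsilon\,\mathbf 1_{v>\lambda}\le\min(\lambda\varepsilon,\varepsilon v).$$
So $(0,1,\lambda\varepsilon,0)$ and $(0,1,0,\varepsilon)$ are both certificates, and $R^{\mathrm{cvx}}_\lambda(f)\le\varepsilon$.

For small $\varepsilon$, we have $1\notin J$ and
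$$L:=\int_J\tau=\lambda\varepsilon\Big(1+\log\frac\delta\varepsilon\Big)\sim\lambda\varepsilon\log\frac1\varepsilon .$$
For $v\notin J$, $\int_0^v\tau=\min(\lambda,v)+L\mathbf 1_{v>\lambda}$. Any model whose ratio avoids $J$ thus satisfies
$$D_f-D_\lambda=L\big(\mathbf 1_{\lambda<1}-P(v>\lambda)\big).$$
For small $\varepsilon$ this applies to $Q'$, which justifies (9).

Now let $Q$ be a model with a two-valued ratio, chosen as follows.

- If $\lambda<1$, the values are $\lambda$ and $1/\delta$. Then $P(v>\lambda)\to0$.
- If $\lambda\ge1$, the values are $\delta$ and $(1+\delta)\lambda$. Then $P(v>\lambda)\to1/\lambda$.

In both cases,
$$|D_f(Q)-D_\lambda(Q)|\sim m\varepsilon\log\tfrac1\varepsilon,\qquad D_\lambda(Q)\le\delta\lambda,\qquad D_{\mathrm{KL}}(Q)\le\log\tfrac1\delta=o\big(\log\tfrac1\varepsilon\big).$$
In particular $D_f(Q)\to0$, so (9) gives $(c-1)D_f(Q)=o(\varepsilon\log\frac1\varepsilon)$. The left-hand side of (8) at $Q$ is therefore equivalent to $m\varepsilon\log\frac1\varepsilon$, and $\gamma_1\ge1$.

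**Part 2.** Take $f=f_\mu$, with $\mu=\lambda/(1-\varepsilon)$ if $\lambda\ge1$ and $\mu=(1-\varepsilon)\lambda$ if $\lambda<1$. Comparing the integrands gives
$$(1-\varepsilon)(1-\bar D_\mu)\le1-\bar D_\lambda\le1-\bar D_\mu .$$
So $0\le\bar D_\lambda-\bar D_\mu\le\varepsilon$, and $R^{\mathrm{all}}_\lambda(f)\le\varepsilon$ by Theorem 4.4.

Take a ratio with values $\{\delta,\mu\}$ in the first case and $\{\mu,1/\delta\}$ in the second. Then $D_f=0$, while $\bar D_\lambda\to\varepsilon$ as $\delta\to0$. No choice of $c$ gives a bound below $\varepsilon$. ∎

### A.4 Proof of Corollary 4.5

All three divergences are unbounded, so only $c=0$ gives a finite oscillation in Theorem 4.4. The infimum of $\bar D_\lambda$ is $0$ and its supremum is $1$. Hence $R^{\mathrm{all}}_\lambda=1$.

**Reverse KL and $\chi^2$.** For the reverse KL, $\phi'(v)=1+\log v$ tends to infinity, so the condition $\tau\ge0$ forces $c=0$. For $\chi^2$, we have $\phi'(v)=1-v^{-2}$ and $v\tau=(a-c)v+c/v$. By (2) this stays bounded above as $v\to0$, so again $c=0$.

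When $c=0$, letting $v\to0$ and $v\to\infty$ in (2) gives $A\ge\lambda(1-a)_+$ and $B\ge a\ge0$. Thus $A+B\ge m$ and $R^{\mathrm{cvx}}_\lambda=1$.

**KL.** Write $t=t_\lambda$, so that $m\rho(\lambda)=\lambda t(1-t)$. Here $\tau=a+c/v$ and
$$\Gamma(v,\tau)=c+av+\lambda(1-\tau)_+-\min(\lambda,v).$$
Choose $a=B=1-2t$ and $c=A=\lambda t^2$. Then $\lambda(1-\tau)=2\lambda t-(\lambda t)^2/v\le\min(\lambda,v)$, so (2) holds. Whether $t=1/2$ or $t=1/\lambda$, we have $A+B=\lambda t(1-t)$.

Conversely, take any certificate. Letting $v\to0$ and $v\to\infty$ gives $A\ge c$ and $B\ge a\ge0$. For $v<\lambda$ we have $\Gamma\ge(\lambda-v)(1-\tau)$. At $v=\lambda t$ this gives
$$\lambda(1-t)\Big(1-a-\frac c{\lambda t}\Big)\le A+B\lambda t .$$
Multiplying by $t$ and using $\lambda t\le1$, we obtain
$$\lambda t(1-t)\le tA+(1-t)c+\lambda t\big(tB+(1-t)a\big)\le A+B .\qquad∎$$

## B Proofs for Section 5

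### B.1 Proof of Theorem 5.1, upper bound

Let $P_n$ be the empirical measure and
$$\Delta_n=\sup\big\{|P_n(h>0)-P(h>0)|:\ h\in\operatorname{span}(q_1,\dots,q_k)\big\}.$$
We use two standard facts [12, Chapters 3–4]. First, the positivity sets of a vector space of functions of dimension at most $k$ have VC dimension at most $k$. Second, on such a class of sets the expected uniform deviation of $P_n$ from $P$ is at most $C_0\sqrt{k/n}$, with $C_0$ universal. So $\mathbb E\Delta_n\le C_0\sqrt{k/n}$.

Fix the sample, $\lambda$ and $\pi$. Let $t=t_\lambda$ and $Z=q_\pi/q_{\hat\pi}$. The derivative of the log-likelihood at $\hat\pi$ in the direction $\pi-\hat\pi$ is nonpositive, which means that
$$\mathbb E_{P_n}Z\le1 .$$

Let $Y=\min(1,q_\pi/(\lambda p))$, so that $\beta_\lambda(Q_\pi)=\mathbb E_PY\le1/\lambda$. Pointwise, $\min(1,q_{\hat\pi}/(\lambda p))\ge Y\min(1,1/Z)$. Since $Y\le1$ and $2t\le1$,
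$$\beta_\lambda(Q_\pi)-\beta_\lambda(Q_{\hat\pi})\le\mathbb E_P\big[Y(1-1/Z)_+\big]\le\frac{1-2t}{\lambda}+\mathbb E_P(2t-1/Z)_+ .$$
For the last term, we use
$$(2t-1/Z)_+=\int_0^{2t}\mathbf 1\{s\,q_\pi-q_{\hat\pi}>0\}\,ds\qquad\text{and}\qquad(2t-1/Z)_+\le t^2Z .$$
These give
$$\mathbb E_P(2t-1/Z)_+\le\mathbb E_{P_n}(2t-1/Z)_++2t\Delta_n\le t^2+2t\Delta_n .$$

For both possible values of $t$, we have $(1-2t)/\lambda=(1-2t)t$. Therefore
$$\beta_\lambda(Q_\pi)-\beta_\lambda(Q_{\hat\pi})\le t(1-t)+2t\Delta_n .$$
Finally, $\bar D_\lambda=1-\max(1,\lambda)\beta_\lambda$ and $t\max(1,\lambda)\le1$. So $\mathcal E_\lambda(\hat\pi)\le\rho(\lambda)+2\Delta_n$ for all $\lambda$ simultaneously, and we may take $C=2C_0$. ∎

### B.2 Proof of Theorem 5.1, lower bound

If $\lambda\le2$, it is enough to treat $k=2$, since a component can be repeated. In that case set $j=1$. If $\lambda>2$, set $j=\lceil k/\lambda\rceil$. With $s=j/k$ and $b=\min(1,\lambda s)$, both cases give
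$$\frac{b(1-s)}m\ge\rho(\lambda)-\frac{\mathbf 1_{\lambda>2}}k.\tag{10}$$
We first allow densities to vanish, with $\alpha_\lambda=\int\min(\lambda p,q)$, and restore positivity at the end.

**The components.** Divide $[0,1]$ into equal cells $C_0,\dots,C_k$. For $\theta\in\{1,\dots,k\}$, let $W_\theta$ be the union of the $j$ cyclically consecutive cells among $C_1,\dots,C_k$ that start at $C_\theta$. Put
$$Q_\theta=b\operatorname{Unif}(W_\theta)+(1-b)\operatorname{Unif}(C_0).$$
Each of $C_1,\dots,C_k$ lies in exactly $j$ of the sets $W_\theta$. So every $\pi$ satisfies
$$\frac1k\sum_\theta Q_\pi(W_\theta)=sb.\tag{11}$$

**A random target.** Let $U$ be uniform on $C_1\cup\dots\cup C_k$. Divide each of these cells into $N$ equal blocks, and each block into $N$ equal pieces. Draw $\theta$ uniformly and let $P$ agree with $U$ on $W_\theta$. In each block outside $W_\theta$, choose one piece uniformly and independently, and spread the $U$-mass of the block uniformly on that piece.

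Since $P(W_\theta)=s$, we have $\alpha_\lambda(P\Vert Q_\theta)=\min(\lambda s,b)=b$. Every mixture has a constant density on each cell, so
$$\alpha_\lambda(P\Vert Q_\pi)\le Q_\pi(p>0)\le Q_\pi(W_\theta)+\frac1N.\tag{12}$$

**The sample hides $\theta$.** Under each of these targets, as under $U$, the blocks containing $X_1,\dots,X_n$ are independent and uniform. Condition on these blocks and suppose that they are distinct. After averaging over the chosen pieces, the points are then independent and uniform in their blocks, exactly as under $U$.

Two points share a block with probability at most $n^2/N$. So, given $\theta$, the law of the sample is within $n^2/N$ of $U^{\otimes n}$ in total variation. If the sample had law $U^{\otimes n}$, the output $\hat\pi$ would be independent of $\theta$. By (11), every learner therefore satisfies
$$\mathbb E\,Q_{\hat\pi}(W_\theta)\le sb+\frac{n^2}N .$$
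Together with (12), this gives
$$\mathbb E\big[\alpha_\lambda(P\Vert Q_\theta)-\alpha_\lambda(P\Vert Q_{\hat\pi})\big]\ge b(1-s)-\frac{n^2+1}N.\tag{13}$$

**Positive densities.** Mix every target and every component with weight $\zeta$ of the uniform law on $[0,1]$. Each value of $\alpha_\lambda$ changes by at most $2(1+\lambda)\zeta$. The law of the sample changes by at most $n\zeta$ in total variation. A learner for the perturbed components is still a randomized map from samples to weights, so (13) applies to it. In the perturbed problem, (13) thus holds up to an error $O((1+\lambda+n)\zeta)$, uniformly over learners.

Choose $N$ large and $\zeta$ small, so that the total error is at most $m\delta$. Some realization of the random target attains the average. Dividing by $m$ and using (10) completes the proof. ∎
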